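# Order-3 tensor decomposition without Kruskal rank: partial recovery, blind deconvolution and Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric tensors $T=\sum_{i=1}^n a_i\otimes a_i\otimes a_i$ under one non-degeneracy condition: the matrix $[a_1,\dots,a_n]$ has at most $k$ small singular values. Components may collide, the Kruskal rank may be 1, and the decomposition need not be unique. We give an algorithm that recovers all but $O(k)$ of the components from a noisy copy of $T$. Its running time and its amplification of the noise are polynomial, with exponents independent of $k$. The loss is optimal up to a constant factor, since $4k$ components can be impossible to identify. As applications, we recover all but $O(k)$ atoms and weights of a discrete distribution observed through unknown symmetric noise, and all but $O(k)$ components of a Gaussian mixture with unknown common covariance.

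## 1 Introduction

In *symmetric order-3 tensor decomposition* one is given an approximation of $T=\sum_{i=1}^n a_i^{\otimes3}$ and wants the components $a_i\in\mathbb R^d$. When $A=[a_1,\dots,a_n]$ has well-conditioned columns, Jennrich's algorithm finds them [13, 11, 5].

Dependent components arise naturally in *blind deconvolution*. There one samples $X=Z+\eta$, where $Z$ is discrete and $\eta$ is independent noise of unknown law, and wants the atoms and weights of $Z$. For symmetric noise, the third cumulant of $X$ has the form above, and its components are always linearly dependent. A *Gaussian mixture model* (GMM) with unknown common covariance is a special case.

For these applications, Chen and Rademacher [8] gave a robust decomposition algorithm whose running time is exponential in an overcompleteness parameter $k$. They measure $k$ from the robust Kruskal rank, so that *every* set of $n-k$ components must be well conditioned. This is a fragile requirement. One nearly parallel pair lowers the robust Kruskal rank to 1, even if all other components are orthonormal.

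We ask what can be recovered when overcompleteness is measured from the numerical rank instead.

**Assumption 1.1.** The components have norm at most 1, and $\sigma_{n-k}(A)\ge1/\tau$, where $k\geq1$ and $\tau\ge1$.

The norm bound is only a choice of scale. The assumption is implied by that of [8]. It also holds when $k$ adversarial components of norm at most 1 are added to a well-conditioned undercomplete tensor.

Full recovery is now impossible in general. The question is whether a defect in $k$ directions ruins only about $k$ components, and whether the others can be found efficiently and stably. This is not a matter of splitting off a direct summand, because a single linear dependency can involve all $n$ components.

### 1.1 Our results

**Partial tensor decomposition.** Under Assumption 1.1, a randomized algorithm outputs at most $n$ vectors that approximate all but $120k$ components to accuracy $\varepsilon$ (Theorem 3.1). It tolerates arbitrary noise of size $\varepsilon/\mathrm{poly}(d,n,\tau)$ and runs in time $\mathrm{poly}(d,n,\tau,1/\varepsilon)$. Thus $k$ may be a constant fraction of $n$.

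No algorithm can guarantee a loss below $4k$, even from exact input (Proposition 3.3). We do not determine the best constant or optimize the polynomials. The algorithm does not certify which of its outputs are correct.

**Blind deconvolution.** Suppose that the centered atoms of $Z$ satisfy Assumption 1.1 and that $\eta$ is centrally symmetric with finite 10th moment. We estimate all but $O(k)$ atoms and their weights in polynomial time (Theorem 4.1). The way weights are extracted in [8] needs a one-dimensional space of dependencies, so we use the fifth cumulant instead.

**GMM.** The same guarantee holds for Gaussian mixtures with unknown common covariance. The covariance is recovered up to a matrix of rank $O(k)$ (Corollary 5.1).

### 1.2 Related work

Kruskal's theorem [17] and its generalization by Lovitz and Petrov [18] give conditions for uniqueness of a decomposition. Bhaskara, Charikar and Vijayaraghavan [4] proved a robust form of Kruskal's theorem, with an algorithm exponential in $n$. Algorithms for mildly overcomplete tensors appear in [10, 8].

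Recently, Sivan [21] obtained polynomial-time recovery under the Kruskal and Lovitz–Petrov conditions, in an exact algebraic model. See [6] for related results on border rank and skew decompositions. Koiran [15] and Kothari, Moitra and Wein [16] decompose generic tensors up to ranks $4d/3$ and $(2-\epsilon)d$, respectively. Random components can be recovered at much higher rank [19].

The hypotheses of these recovery results make the whole decomposition identifiable, so they exclude a tensor with even one ambiguous block of four components. Uniqueness of part of a decomposition has been studied in the exact setting [23, 18]. We know of no earlier algorithm that recovers all but $O(k)$ components under Assumption 1.1 with polynomial time and noise bounds.

Several of our tools are known. The matrix we work with is Strassen's [22], now called a Koszul flattening. Detecting components through such flattenings is the approach of [20, 16]. We also use volume-based column selection [12], leverage-score counting as in [9], and self-correction of linear functions [7]. Reading the diagonal of a low-rank matrix from off-diagonal blocks is classical in factor analysis [2]. The new ingredient is Lemma 6.2, which confines the effect of all near-dependencies to $7k$ components with only polynomial loss in conditioning.

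For GMMs without separation, Hsu and Kakade [14] treat spherical components with independent means, and Anderson et al. [3] treat many components with known covariance. Chen and Rademacher [8] treat $d$ components in general position with unknown common covariance. Identifiability from moments in this last model is studied in [1].

## 2 Notation and preliminaries

Real arithmetic and symmetric eigendecompositions are treated as exact, the latter at polynomial cost.

**Matrices and tensors.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\sigma_i$ for the $i$-th largest singular value, and $B^\dagger$ for the pseudoinverse. The matrix $A_J$ consists of the columns of $A$ indexed by $J$. Contractions of $T$ are written $T(u,v,\cdot)$ and similarly. Quadratic forms are identified with symmetric matrices.

We often use the following consequence of the Eckart–Young theorem:

$$\text{if $B$ has $m$ columns and $\dim W<m$, then some column is at distance at least } \sigma_m(B)/\sqrt m \text{ from } W. \tag{2.1}$$

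The next three lemmas are standard. Proofs are in Appendix A.

**Lemma 2.1.** Let $r_1,\dots,r_N$ lie in a space of dimension $\kappa\geq1$, and let $\theta>0$. Call $j$ *$\theta$-exposed* if some linear functional $F$ satisfies $F(r_j)^2>\theta\sum_{i\ne j}F(r_i)^2$. Fewer than $\kappa(1+1/\theta)$ indices are $\theta$-exposed. For every other $j$ we have $r_j=\sum_{i\ne j}c_ir_i$ with $\|c\|^2\le\theta$.

**Lemma 2.2.** Under Assumption 1.1 there is $I\subseteq[n]$ with $|I|=n-k$ and $\sigma_{n-k}(A_I)\ge1/(n\tau)$.

**Lemma 2.3.** There is a deterministic procedure $\mathrm{SELECT}(\mathcal C,m,\rho)$, running in time $\mathrm{poly}(|\mathcal C|,d,m,\log(2/\rho))$, with the following property. Let $\mathcal C\subset\mathbb R^d$ be a list of vectors of norm at most 2. Suppose that every subspace of dimension less than $m$ is at distance at least $\rho$ from some member of $\mathcal C$. Then the procedure returns $m$ members whose matrix $B$ satisfies $\sigma_m(B)\ge\rho/(2\sqrt m)$.

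**The Koszul flattening.** For $x,y\in\mathbb R^{3\times d}$, with rows numbered $0,1,2$, let

$$\mathcal K_x(y)=\sum_{i=1}^n(xa_i\times ya_i)\,a_i^\top\in\mathbb R^{3\times d},$$

where $\times$ is the cross product. Row $l$ equals $T(x_{l+1},y_{l+2},\cdot)-T(x_{l+2},y_{l+1},\cdot)$, with indices modulo 3. So the linear map $\mathcal K_x$ depends only on $T$ and $x$. We define $\tilde{\mathcal K}_x$ from the input $\tilde T$ by the same formula. Then

$$\|\tilde{\mathcal K}_x(y)-\mathcal K_x(y)\|\le4\,\|\tilde T-T\|\,\|x\|\,\|y\|.\tag{2.2}$$

**Parameters.** Given accuracy $\varepsilon\in(0,1)$ and failure probability $\delta\in(0,1)$, put

$$R=2dn\tau/\delta,\qquad \Gamma=R^{c_1},\qquad\Lambda=R^{c_2},\qquad\xi=\varepsilon R^{-c_3}.$$

The absolute constants $c_1,c_2,c_3$ are chosen sufficiently large, in this order. We write $O^*(f)$ for a quantity of norm at most $R^cf$, where $c$ is an absolute constant independent of $c_3$. In particular, any $O^*(\xi)$ term can be made smaller than any fixed negative power of $R$.

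## 3 Partial decomposition of order-3 tensors

The component $a_j$ contributes to $\mathcal K_x$ a map whose image is $\{pa_j^\top:p\perp xa_j\}$. This suggests searching for a direction $(1,t,h)$ and a vector $b$ such that $pb^\top$ lies in the image of $\mathcal K_x$ for every $p\perp(1,t,h)$. For fixed $(t,h)$ this is a linear problem in $b$. The search is therefore two-dimensional, whatever the value of $k$.

Linear dependencies can remove true solutions and create false ones. We show that, for random $x$, both effects are confined to $7k$ components. A solution $b$ is then correct only modulo the span of those components, so we keep just its label $(t,h)$. The label gives two ratios of linear measurements of $a_j$. Varying the last row of $x$ reveals the direction of $a_j$, and one more linear solve gives its length.

### 3.1 Algorithm and main theorem

For $Y\in\mathbb R^{3\times d}$ define

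$$\Phi_x(Y)=\min_y\Big(\xi^{-2}\|\tilde{\mathcal K}_x(y)-Y\|^2+\|y\|^2\Big).$$

This is the quadratic form with matrix $(\tilde{\mathcal K}_x\tilde{\mathcal K}_x^\top+\xi^2\mathrm{Id})^{-1}$. Put

$$m=n-7k,\qquad \rho=\frac1{2n^{3/2}\tau\sqrt d},\qquad N_0=\lceil200\ln(2nd/\delta)\rceil.$$

> **Algorithm 1** (LABELS)
>
> **Inputs:** $\tilde T$ and $x\in\mathbb R^{3\times d}$.
>
> 1. For each $(t,h)\in(\xi\mathbb Z)^2$ with $|t|,|h|\le2\Gamma^2$, set $p=(-t,1,0)^\top$ and $p'=(-h,0,1)^\top$. Compute an orthonormal eigenbasis of the quadratic form
> $$\Psi_{t,h}(b)=\Phi_x(pb^\top)+\Phi_x(p'b^\top).$$
> Each eigenvector with eigenvalue at most $\Lambda^2$ is a *candidate* with *label* $(t,h)$.
> 2. Run $\mathrm{SELECT}(\text{candidates},m,\rho)$.
>
> **Outputs:** the labels of the selected candidates, with multiplicity.

> **Algorithm 2** (Partial decomposition)
>
> **Inputs:** $\tilde T,n,k,\tau,\varepsilon,\delta$. If $n\le120k$, output nothing.
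>
> 1. Draw $x$ with independent standard Gaussian entries and run Algorithm 1. Call its outputs *anchors*.
> 2. For each $\ell\in[d]$, draw $N_0$ standard Gaussian vectors $g$. For each of them, run Algorithm 1 twice, with $x_2$ replaced by $g$ and by $g+e_\ell/10$. For the run with last row $g'$, let $\phi_t(g')$ be the second coordinate of the label whose first coordinate is nearest to $t$, or 0 if there are no labels.
> 3. For each anchor $(t,h)$, define $v\in\mathbb R^d$ by letting $v_\ell$ be the median of the $N_0$ numbers $10\big(\phi_t(g+e_\ell/10)-\phi_t(g)\big)$.
> 4. For this anchor, let $y$ attain the minimum in $\Phi_x(pv^\top)$, where $p=(-t,1,0)^\top$. Let $\omega$ be the middle coordinate of $xv\times yv$.
>
> **Outputs:** those vectors $\omega^{-1/3}v$ that are defined and have norm at most 2.

**Theorem 3.1 (Correctness of Algorithm 2).** Let $T=\sum_{i=1}^na_i^{\otimes3}$ satisfy Assumption 1.1, and suppose $\|\tilde T-T\|\le\varepsilon R^{-c_3}$. Algorithm 2 runs in time $\mathrm{poly}(d,n,\tau,1/\varepsilon,1/\delta)$ and outputs at most $n$ vectors. With probability at least $1-\delta$, there are a set $J\subseteq[n]$ with $|J|\ge n-120k$ and distinct outputs $\check a_j$ such that

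$$\|\check a_j-a_j\|\le\varepsilon\qquad(j\in J).$$

Moreover, if $J$ is nonempty then $\sigma_{|J|}(A_J)\ge1/(n\tau)$.

*Proof idea.* Near-dependencies with coefficients in the quadratic forms on $\mathbb R^3$ lie near a space of dimension $6k$. Each component imposes one random linear constraint on that space, and at most $6k$ of the constraints can be exposed. If the constraint of $a_j$ is not exposed, then its randomness forces the other constraints to control the entire $j$-th coefficient (Lemma 6.2). This one estimate shows that true components give candidates (Lemma 6.4) and that candidates come from true components (Lemma 6.5). Each run therefore measures most components correctly (Lemma 6.6), and medians remove the remaining errors for most components. ∎

The full proof is in Section 6. The theorem gives a robust partial uniqueness statement.

**Corollary 3.2.** Let $A$ and $A'$ both satisfy Assumption 1.1 with the same parameters. Suppose their tensors differ by at most $\varepsilon(6dn\tau)^{-c_3}$. Then at least $n-240k$ columns of $A$ can be paired with distinct columns of $A'$ at distance at most $2\varepsilon$.

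*Proof.* Run the algorithm on the first tensor with $\delta=1/3$. With positive probability the conclusion holds for both $A$ and $A'$. At least $n-240k$ of the at most $n$ outputs are then matched in both. ∎

### 3.2 A loss of $4k$ is necessary

**Proposition 3.3.** Let $n\ge4k$, $d=n-k$ and $\varepsilon<1/(12n)$. For any algorithm that outputs at most $n$ vectors, there is an instance of Assumption 1.1 with $\tau=3$ on which, given $T$ exactly, it misses $4k$ components with probability at least $1/2$.

*Proof.* For every $\lambda\ne0$,

$$\sum_{\substack{s\in\{\pm1\}^3\\ s_1s_2s_3=1}}(s_1\lambda e_1+s_2\lambda^{-1}e_2+s_3e_3)^{\otimes3}=4\sum_{\pi\in S_3}e_{\pi(1)}\otimes e_{\pi(2)}\otimes e_{\pi(3)}.\tag{3.1}$$

Place these four vectors in each of $k$ disjoint coordinate triples. Add the remaining $n-4k$ standard basis vectors, and divide all vectors by 3. For $\lambda\in[1,2)$ the assumption holds, and $T$ does not depend on $\lambda$.

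Let $\lambda$ range over the $2n$ values $1+l/(2n)$ with $0\le l<2n$. Block vectors for different values are at least $1/(6n)$ apart. Each output is thus within $\varepsilon$ of a block vector for at most one value. So for at least half of the values, all $4k$ block vectors are missed. Averaging proves the claim. ∎

## 4 Blind deconvolution with degenerate atoms

Let $X=Z+\eta$, where $Z=\mu_i$ with probability $w_i\ge w_{\min}$ for $i\in[n]$. The noise $\eta$ is independent of $Z$, and its first, third and fifth cumulants vanish. This includes centrally symmetric noise.

Write $\bar\mu=\mathbb EX$, and scale so that $\|\mu_i-\bar\mu\|\le1$ and $\mathbb E\|X-\bar\mu\|^{10}\le1$. In this section and the next, $R$ carries an extra factor $1/w_{\min}$, and $\xi$ is $\varepsilon$ divided by a sufficiently large fixed power of $R$.

Cumulants of order at least two are translation invariant, so we take $\bar\mu=0$ in the analysis. Cumulants also add over independent summands. Hence

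$$K_3(X)=\sum_ia_i^{\otimes3},\quad\text{where } a_i=w_i^{1/3}\mu_i,\qquad\text{and}\qquad K_5(X)=K_5(Z).$$

Even the full list of the $a_i$ need not determine the weights. Indeed, take any positive vector $z$ with $Az=0$ and $\sum_iz_i^{3/2}=1$. The atoms $a_i/\sqrt{z_i}$ with weights $z_i^{3/2}$ have mean zero and the same third cumulant. This is why we use $K_5$.

> **Algorithm 3** (Partial blind deconvolution)
>
> **Inputs:** samples of $X$, and $n,k,\tau,w_{\min},\varepsilon,\delta$. If $n\le480k$, output nothing.
>
> 1. Compute the sample mean $\hat\mu$ and the sample cumulants $\tilde K_3,\tilde K_5$.
> 2. Run Algorithm 2 on $\tilde K_3$ with accuracy $\xi$, threshold $\tau w_{\min}^{-1/3}$ and failure probability $\delta/3$.
> 3. Use SELECT, with distance parameter $w_{\min}^{1/3}/(2n^{3/2}\tau)$, to choose $n-120k$ of the outputs. Let $B$ be their matrix, with columns $b_s$, and let $b_s^*$ be the rows of $B^\dagger$.
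> 4. Among all vectors $u=\pm b_{s_1}^*\pm b_{s_2}^*\pm b_{s_3}^*$, with repeated indices allowed, maximize $|\tilde K_3(u,u,u)|$. Set
> $$H=-\tilde K_5(u,u,u,\cdot,\cdot)/\tilde K_3(u,u,u).$$
> 5. Apply Lemma 4.3 to $B^\dagger H(B^\dagger)^\top$, obtaining numbers $\tilde D_s$.
>
> **Outputs:** the weights $\tilde D_s^3$ and atoms $\hat\mu+b_s/\tilde D_s$, for those $s$ with $\tilde D_s>0$.

**Theorem 4.1 (Correctness of Algorithm 3).** There is an absolute constant $C$ with the following property. Suppose the vectors $\mu_i-\bar\mu$ satisfy Assumption 1.1. Algorithm 3 uses $\varepsilon^{-2}\,\mathrm{poly}(d,n,\tau,1/w_{\min},1/\delta)$ samples and polynomial time, and outputs at most $n$ pairs. With probability at least $1-\delta$, all but $Ck$ of the pairs $(w_i,\mu_i)$ are within $\varepsilon$ of distinct outputs.

**Cumulant estimation.** Every entry of an empirical moment tensor of order at most five has variance at most $1/N$, where $N$ is the sample size. Cumulants are fixed polynomials in these entries. By Chebyshev's inequality and a union bound, $O^*(\xi^{-2})$ samples therefore give the mean and the first five cumulants to accuracy $\xi$ divided by any prescribed fixed power of $R$, with probability $1-\delta/3$. This meets the hypothesis of Theorem 3.1 in step 2.

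**Recovering the weights.** Assume that steps 1 and 2 succeed. By the last assertion of Theorem 3.1, together with (2.1) and Lemma 2.3, we have $B^\dagger=O^*(1)$.

At most $120k$ outputs of step 2 are not assigned to a component. So at least $n-240k$ columns $b_s$ are within $\xi$ of distinct components $a_{j(s)}$. Call these columns and components *matched*. For them, $B^\dagger a_{j(s)}=e_s+O^*(\xi)$.

**Lemma 4.2.** We have

$$H=\operatorname{cov}(Z)+L_0+O^*(\xi),\qquad B^\dagger H(B^\dagger)^\top=D+L+O^*(\xi).$$

Here $L_0$ and $L$ are symmetric of rank at most $245k$, and $D$ is diagonal with $D_{ss}=w_{j(s)}^{1/3}$ for matched $s$.

*Proof.* We first bound the denominator of $H$ from below. The tensor $T'$ with entries $K_3(b^*_{s_1},b^*_{s_2},b^*_{s_3})$ equals

$$\sum_{s\text{ matched}}e_s^{\otimes3}+\sum_{i\text{ unmatched}}(B^\dagger a_i)^{\otimes3}+O^*(\xi).$$

Since $n-240k>240k$, some unit vector $z$ supported on the matched coordinates is orthogonal to every $B^\dagger a_i$ with $i$ unmatched. Then $T'(z,\cdot,\cdot)=\operatorname{diag}(z)+O^*(\xi)$. So some entry of $T'$ has absolute value at least $1/(2n^{3/2})$.

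By (3.1) with $\lambda=1$, that entry is $1/24$ times a sum of four values $K_3(u,u,u)$, with $u$ of the form in step 4. Hence the chosen $u$ satisfies $|m_3|\ge n^{-3/2}$, where $m_3=K_3(u,u,u)$.

Put $\nu_i=\langle u,\mu_i\rangle$, $q=\operatorname{cov}(Z)u$, $m_2=\langle u,q\rangle$ and $r=K_3(u,u,\cdot)$. The fifth cumulant of a centered vector is its fifth moment minus the ten products of a second and a third moment. Therefore

$$K_5(u,u,u,\cdot,\cdot)=\sum_iw_i(\nu_i^3-3m_2\nu_i)\mu_i\mu_i^\top-3(qr^\top+rq^\top)-m_3\operatorname{cov}(Z).$$

We have $\nu_i=O^*(\xi)$ for all matched components except at most three. This gives the first formula. The range of $L_0$ lies in the span of $q$, $r$, those three components and the unmatched components, which has dimension at most $240k+5$.

Finally, $\operatorname{cov}(Z)=\sum_iw_i^{1/3}a_ia_i^\top$. Its matched terms give $D+O^*(\xi)$, and its other terms have range in the same span. ∎

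**Lemma 4.3.** Let $M=D+L+E$ be an $N\times N$ matrix, where $D$ is diagonal, $L$ is symmetric of rank at most $\kappa$, and $\|E\|\le\xi'$. Given $M$ and $\xi'>0$, a randomized polynomial-time algorithm estimates all but $24\kappa$ entries $D_{ss}$ to within $6\xi'$, with probability $1-\delta/3$.

*Proof.* Say that $P\subseteq[N]$ *covers* $s$ if row $s$ of $L$ is a combination of the rows in $P\setminus\{s\}$ with coefficient vector of norm at most 1. By Lemma 2.1, $P$ covers all but $2\kappa$ of its own members.

Let $(P_1,P_2)$ be a uniformly random partition of $[N]$. Whether $P_1$ covers $s$ is independent of whether $s\in P_1$. Hence

$$\sum_s\Pr[P_1\text{ does not cover }s]\le4\kappa,$$

and likewise for $P_2$. So for all but $24\kappa$ indices $s$, both parts cover $s$ with probability at least $2/3$.

Minimize $\xi'^{-2}\|(Mz)_{P_1\setminus\{s\}}\|^2+\|c\|^2$ over $z=e_s-c$, with $c$ supported on $P_2\setminus\{s\}$. Report $(Mz)_s$. Note that $Dz$ vanishes on $P_1\setminus\{s\}$.

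If $P_2$ covers $s$, some such $z$ has $Lz=0$ and $\|c\|\le1$, so the minimum is at most 3. The minimizer then satisfies $\|z\|\le2$ and $\|(Lz)_{P_1\setminus\{s\}}\|\le4\xi'$. If $P_1$ also covers $s$, then $|(Lz)_s|\le4\xi'$, and so $|(Mz)_s-D_{ss}|\le6\xi'$. Take medians over $O(\log(N/\delta))$ independent partitions. ∎

*Proof of Theorem 4.1.* Take $C=240+24\cdot245$. The claim is empty if $n\le480k$. Otherwise, Lemmas 4.2 and 4.3 give $\tilde D_s=w_{j(s)}^{1/3}+O^*(\xi)$ for at least $n-Ck$ matched columns. For these, the output weight and atom have error $O^*(\xi)\le\varepsilon$. Each of steps 1, 2 and 5 fails with probability at most $\delta/3$. ∎

## 5 Gaussian mixtures with unknown common covariance

Now let $\eta\sim\mathcal N(0,\Sigma)$ with $\Sigma$ unknown. Dividing the data by an upper bound on $\max_i\|\mu_i-\bar\mu\|+2\sqrt{\operatorname{tr}\Sigma}$ gives the normalization of Section 4.

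**Corollary 5.1.** Suppose the centered means satisfy Assumption 1.1. With the time, sample and probability bounds of Theorem 4.1, one can estimate all but $Ck$ means and weights to accuracy $\varepsilon$. One can also compute $\tilde\Sigma$ such that $\|\tilde\Sigma-\Sigma-L\|\le\varepsilon$ for some $L$ of rank at most $480k$.

*Proof.* Theorem 4.1 gives the means and weights. Recall that $\operatorname{cov}(X)=\Sigma+\operatorname{cov}(Z)$. If $n\le480k$, let $\tilde\Sigma$ be the sample covariance. Otherwise subtract $H$ from the sample covariance and use Lemma 4.2. ∎

## 6 Proof of Theorem 3.1

We may assume $n>120k$. Fix the set $I$ of Lemma 2.2. For $j\in I$ write

$$\alpha_j=\langle x_0,a_j\rangle,\qquad t_j=\frac{\langle x_1,a_j\rangle}{\alpha_j},\qquad h_j=\frac{\langle x_2,a_j\rangle}{\alpha_j},$$

so that $xa_j=\alpha_j(1,t_j,h_j)^\top$.

### 6.1 Random contractions isolate most components

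**Definition 6.1.** A matrix $x\in\mathbb R^{3\times d}$ is *regular* if the following hold.

(a) $\|x\|\le\Gamma$, and $|\alpha_j|\ge1/\Gamma$ and $|t_j-t_{j'}|\ge1/\Gamma$ for all distinct $j,j'\in I$.

(b) There is $G\subseteq I$ with $|G|=n-7k$ such that, for every $j\in G$ and all quadratic forms $Q_1,\dots,Q_n$ on $\mathbb R^3$ satisfying $Q_i(xa_i)=0$ for $i\ne j$,

$$\|Q_j\|\le\Gamma\,\Big\|\sum_iQ_i\otimes a_i\Big\|.\tag{6.1}$$

**Lemma 6.2.** If $c_1$ is large enough, a standard Gaussian $x$ is regular with probability at least $1-\delta/(40n)$.

*Proof.* Markov's inequality gives $\|x\|\le R^2$ except with probability $3d/R^4$. Each $\alpha_j$ is Gaussian with standard deviation at least $1/(n\tau)$. Given $x_0$, the difference

$$t_j-t_{j'}=\langle x_1,\,a_j/\alpha_j-a_{j'}/\alpha_{j'}\rangle$$

is Gaussian with standard deviation at least $1/(n\tau\|x_0\|)$. The bound on the Gaussian density and a union bound now show that (a) fails with probability at most $\delta/(80n)$ when $c_1$ is large. We include the event $\|x\|>R^2$ in this failure probability.

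For (b), let $V$ be an $n\times k$ matrix whose orthonormal columns span the orthogonal complement of the top $n-k$ right singular vectors of $A$. Let $v_i\in\mathbb R^k$ be its rows. Assumption 1.1 gives

$$\|c-VV^\top c\|\le\tau\|Ac\|\qquad(c\in\mathbb R^n).\tag{6.2}$$

Consider the $6k$-dimensional space of linear maps $F$ from $\mathbb R^k$ to the quadratic forms on $\mathbb R^3$. For $i\in I$, define a linear functional on this space by

$$r_i(F)=(Fv_i)(xa_i).$$

Let $\Gamma_1$ be a large fixed power of $R$. Call $j\in I$ *loose* if there is $F$ with

$$\sum_{i\in I\setminus\{j\}}r_i(F)^2\le1\qquad\text{and}\qquad\|Fv_j\|\ge\Gamma_1.$$

This event depends only on $(xa_i)_{i\in I\setminus\{j\}}$. Condition on these vectors, suppose that $j$ is loose, and fix a witness $F$.

Conditionally, $xa_j$ is Gaussian with covariance $\sigma^2\mathrm{Id}_3$, where $\sigma$ is the distance from $a_j$ to the span of the other columns of $A_I$. Thus $\sigma\ge1/(n\tau)$. By Lemma A.1,

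$$\Pr\big[r_j(F)^2\le6k\big]\le3n\tau\,(6k)^{1/4}\,\Gamma_1^{-1/2}.$$

Choose $\Gamma_1$ so that this is at most $\delta/(80n^2)$. Then, except with probability $\delta/(80n)$, every loose index is $6k$-exposed in the family $(r_i)_{i\in I}$. By Lemma 2.1, at most $6k$ indices are then loose.

Let $G$ consist of $n-7k$ indices of $I$ that are not loose. By homogeneity, for all $j\in G$ and all $F$,

$$\|Fv_j\|\le\Gamma_1\Big(\sum_{i\in I\setminus\{j\}}r_i(F)^2\Big)^{1/2}.\tag{6.3}$$

Now take $j\in G$ and forms $Q_i$ as in (b), and put $\Delta=\|\sum_iQ_i\otimes a_i\|$. Apply (6.2) to each of six orthonormal coordinates of the forms. This gives

$$Q_i=Fv_i+E_i,\qquad\sum_i\|E_i\|^2\le\tau^2\Delta^2,$$

for some $F$. For $i\in I\setminus\{j\}$ we have $r_i(F)=-E_i(xa_i)$, so $|r_i(F)|\le\|x\|^2\|E_i\|$. By (6.3),

$$\|Q_j\|\le(1+\Gamma_1R^4)\,\tau\Delta.$$

This is (6.1) when $c_1$ is large. ∎

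Throughout the next lemma and Section 6.2, $x$ is regular and $G$ is as in Definition 6.1.

**Lemma 6.3.** Let $j\in G$.

(i) If $s_1,\dots,s_n\in\mathbb R^3$ satisfy $s_i\perp xa_i$ for $i\ne j$, then $\|s_j\|\le2\Gamma\|\sum_is_ia_i^\top\|$.

(ii) For every $p\perp xa_j$ there is $y$ with $\mathcal K_x(y)=pa_j^\top$ and $\|y\|\le2\Gamma^2\|p\|$.

*Proof.* For (i), apply (6.1) to $Q_i(z)=z_0\langle s_i,z\rangle$. The linear map $s\mapsto z_0\langle s,z\rangle$ multiplies norms by a factor between $1/\sqrt2$ and 1.

For (ii), let $q=(p\times xa_j)/\|xa_j\|^2$. Then $xa_j\times q=p$ and $\|q\|\le\Gamma\|p\|$. By (i), the rule

$$\sum_is_ia_i^\top\mapsto\langle q,s_j\rangle$$

defines a linear functional of norm at most $2\Gamma\|q\|$ on the space of sums appearing in (i). Represent it as the inner product with a matrix $y$ of the same norm.

Then $\sum_i\langle s_i,ya_i\rangle=\langle q,s_j\rangle$ for all admissible $(s_i)$. Hence $ya_j=q$, and $ya_i$ is a multiple of $xa_i$ for each $i\ne j$. It follows that $\mathcal K_x(y)=pa_j^\top$. ∎

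### 6.2 Analysis of Algorithm 1

**Lemma 6.4 (There are enough candidates).** If $c_2$ is large enough, the selected candidates form a matrix $B$ with $\sigma_m(B)\ge\rho':=\rho/(2\sqrt n)$.

*Proof.* Let $j\in G$. Since $|t_j|,|h_j|\le\Gamma^2$, some grid point $(t,h)$ is within $\xi$ of $(t_j,h_j)$ in both coordinates.

The vectors $(-t_j,1,0)^\top$ and $(-h_j,0,1)^\top$ are orthogonal to $xa_j$. Apply Lemma 6.3(ii) to both and use (2.2). This gives $\Psi_{t,h}(a_j)\le R^c$, where $c$ depends only on $c_1$.

The projection of $a_j$ onto the eigenvectors discarded at $(t,h)$ thus has norm at most $R^{c/2}/\Lambda$. Choose $c_2$ so that this is at most $1/(2n^{3/2}\tau)$.

Suppose that every candidate were at distance less than $\rho$ from a subspace $W$ of dimension less than $m$. Then every $a_j$ with $j\in G$ would be at distance less than

$$\sqrt d\,\rho+\frac1{2n^{3/2}\tau}=\frac1{n^{3/2}\tau}$$

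from $W$. This contradicts (2.1), because $\sigma_m(A_G)\ge1/(n\tau)$. Lemma 2.3 now applies. ∎

**Lemma 6.5 (Structure of candidates).** For every candidate $b$ with label $(t,h)$ there is $\beta\in\mathbb R^n$ such that $b=A\beta+O^*(\xi)$ and

$$|\beta_j|\,\big(|t-t_j|+|h-h_j|\big)=O^*(\xi)\qquad(j\in G).$$

*Proof.* Since $\Psi_{t,h}(b)\le\Lambda^2$, there are $y,y'$ of norm at most $\Lambda$ with

$$\sum_is_ia_i^\top=pb^\top+O^*(\xi),\qquad\sum_is_i'a_i^\top=p'b^\top+O^*(\xi),\tag{6.4}$$

where $s_i=xa_i\times ya_i$ and $s_i'=xa_i\times y'a_i$. Here we used (2.2). Let $\beta_i=s_{i,1}$ be the middle coordinate of $s_i$. The middle row of the first equation reads $b=A\beta+O^*(\xi)$.

Define

$$Q_i(z)=\langle p',z\rangle\langle s_i,z\rangle-\langle p,z\rangle\langle s_i',z\rangle.$$

Both $s_i$ and $s_i'$ are orthogonal to $xa_i$, so $Q_i(xa_i)=0$. When (6.4) is substituted into $\sum_iQ_i\otimes a_i$, the two main terms cancel, leaving $O^*(\xi)$. By (6.1), $Q_j=O^*(\xi)$ for every $j\in G$.

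Put $\lambda=(1,t,h)^\top$. Use the coordinates $u_0=z_0$, $u_1=\langle p,z\rangle$ and $u_2=\langle p',z\rangle$, so that $z=u_0\lambda+(0,u_1,u_2)^\top$. This change of coordinates and its inverse are $O^*(1)$. In these coordinates,

$$Q_j=\langle s_j,\lambda\rangle u_0u_2+s_{j,2}u_2^2+(s_{j,1}-s'_{j,2})u_1u_2-\langle s_j',\lambda\rangle u_0u_1-s'_{j,1}u_1^2.$$

All five coefficients are $O^*(\xi)$. Consequently,

$$s_j=\beta_jp+O^*(\xi),\qquad s_j'=\beta_jp'+O^*(\xi).$$

Taking inner products with $xa_j$ gives $\beta_j\alpha_j(t_j-t)=O^*(\xi)$ and $\beta_j\alpha_j(h_j-h)=O^*(\xi)$. Finally, $|\alpha_j|\ge1/\Gamma$. ∎

**Lemma 6.6 (Most labels are correct).** There is a number $\zeta=O^*(\xi)$, independent of the regular matrix $x$, for which the following hold.

(i) There is $J_x\subseteq G$ with $|J_x|\ge n-14k$ such that, for each $j\in J_x$, some output label is within $\zeta$ of $(t_j,h_j)$ in both coordinates. Different indices have different labels.

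(ii) Say that a run *serves* $j\in I$ if exactly one output label has first coordinate within $4\zeta$ of $t_j$, and this label is within $\zeta$ of $(t_j,h_j)$ in both coordinates. Then the run on $x$ serves at least $n-21k$ indices.

*Proof.* Let $J_x$ be the set of $j\in G$ such that some selected candidate has $|\beta_j|\ge\rho'/(4n^{3/2})$. By Lemma 6.5, the label of that candidate is within $\zeta=O^*(\xi)$ of $(t_j,h_j)$. For large $c_3$ we have $8\zeta<1/\Gamma$. The separation of the $t_j$ then makes these labels distinct.

Each selected candidate is within $\rho'/(4\sqrt n)+O^*(\xi)<\rho'/\sqrt n$ of

$$\operatorname{span}\{a_i:i\in J_x\text{ or }i\notin G\}.$$

By Lemma 6.4 and (2.1), this space has dimension at least $m$. Hence $|J_x|+7k\ge m$, which proves (i).

Assign one label to each $j\in J_x$. At most $m-|J_x|\le7k$ labels remain. Each of them has first coordinate within $4\zeta$ of at most one $t_j$. So all but $7k$ indices of $J_x$ are served. ∎

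### 6.3 Recovering directions and lengths

By Lemma 6.2 and Markov's inequality, both of the following hold with probability at least $1-\delta/2$.

- The matrix $x$ drawn in step 1 is regular.
- Given its first two rows, a fresh Gaussian last row produces an irregular matrix with probability at most $1/(10n)$.

Fix such an $x$. The numbers $\alpha_j$ and $t_j$ are the same in all runs.

**Directions.** Let $f_j$ be the probability that a run with a fresh Gaussian last row does not serve $j$, with $f_j=1$ for $j\notin I$. By Lemma 6.6(ii),

$$\sum_jf_j\le21k+\tfrac1{10}.$$

So at most $105k$ indices have $f_j>1/5$. Set

$$J=\{j\in J_x:f_j\le1/5\}.$$

Then $J\subseteq I$ and $|J|\ge n-119k$.

Fix $j\in J$, and let $(t,h)$ be its anchor, so that $|t-t_j|\le\zeta$. Suppose a run with last row $g'$ serves $j$. Its label for $j$ has first coordinate within $2\zeta$ of $t$, and every other label is more than $3\zeta$ away. Therefore

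$$\big|\phi_t(g')-\langle g',a_j\rangle/\alpha_j\big|\le\zeta.$$

The laws of $g$ and $g+e_\ell/10$ have total variation distance at most $0.05$. Hence both runs of a pair serve $j$ with probability at least $1-2f_j-0.05\ge0.55$. When they do, the number computed in step 3 is within $20\zeta$ of $a_{j,\ell}/\alpha_j$.

By Hoeffding's inequality, the median fails to have this accuracy with probability at most $e^{-N_0/200}\le\delta/(2nd)$. So, except with probability $\delta/2$, for every $j\in J$ the vector computed from its anchor satisfies

$$v=a_j/\alpha_j+O^*(\xi).\tag{6.5}$$

**Lengths.** Let $p_j=(-t_j,1,0)^\top$. By (6.5), we have $pv^\top=p_ja_j^\top/\alpha_j+O^*(\xi)$. Lemma 6.3(ii) and (2.2) give $\Phi_x(pv^\top)=O^*(1)$. The minimizer in step 4 therefore satisfies

$$y=O^*(1),\qquad\mathcal K_x(y)=p_ja_j^\top/\alpha_j+O^*(\xi).$$

Apply Lemma 6.3(i) with $s_i=xa_i\times ya_i$ for $i\ne j$ and $s_j=xa_j\times ya_j-p_j/\alpha_j$. It yields

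$$xa_j\times ya_j=p_j/\alpha_j+O^*(\xi).$$

Taking middle coordinates and using (6.5), we get $\omega=\alpha_j^{-3}+O^*(\xi)$. Since $1/\Gamma\le|\alpha_j|\le\Gamma$,

$$\omega^{-1/3}v=a_j+O^*(\xi).\tag{6.6}$$

### 6.4 Completing the proof

Choose $c_3$ so that the error in (6.6) is at most $\varepsilon$ and the earlier smallness requirements on $\xi$ hold. The vectors in (6.6) then have norm at most 2, so they are output. They come from distinct anchors, and there are at most $m\le n$ anchors.

The total failure probability is at most $\delta$. Since $J\subseteq I$, we also have $\sigma_{|J|}(A_J)\ge1/(n\tau)$.

Algorithm 1 is called $1+2dN_0$ times. Each call visits $O(\Gamma^4/\xi^2)$ grid points, does polynomial-size linear algebra at each, and calls SELECT once. The running time is therefore polynomial in $R$ and $1/\varepsilon$. ∎

## Appendix A. Technical lemmas

*Proof of Lemma 2.1.* Let $\Pi$ be the orthogonal projection of $\mathbb R^N$ onto the space of vectors $(F(r_i))_i$. Its trace is at most $\kappa$. The entry $\Pi_{jj}$ is the maximum of $z_j^2/\|z\|^2$ over its range, so it exceeds $\theta/(1+\theta)$ when $j$ is exposed. This gives the count.

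If $j$ is not exposed, then $(F(r_i))_{i\ne j}\mapsto F(r_j)$ is a well-defined linear functional of norm at most $\sqrt\theta$. Represent it by a vector $c$. ∎

*Proof of Lemma 2.2.* Let the columns of $W\in\mathbb R^{n\times(n-k)}$ be the top right singular vectors of $A$. Choose the set $I$ of $n-k$ rows whose submatrix $W^I$ has the largest absolute determinant.

By Cramer's rule, the entries of $W(W^I)^{-1}$ are at most 1 in absolute value. So $(W^I)^{-1}$ has operator norm at most $n$. For $c$ supported on $I$, we get $\|Ac\|\ge\|W^\top c\|/\tau\ge\|c\|/(n\tau)$. ∎

*Proof of Lemma 2.3.* Choose $m$ vectors greedily, each as far as possible from the span of the earlier ones. They span a parallelepiped of volume at least $\rho^m$. Then exchange one vector at a time, as long as an exchange more than doubles the volume. The volume is at most $2^m$, so there are at most $m\log_2(2/\rho)$ exchanges.

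At termination, each chosen vector is at distance at least $\rho/2$ from the span of the others. So each row of $B^\dagger$ has norm at most $2/\rho$, which proves the bound. On inputs that violate the hypothesis, the procedure stops after the same number of exchanges, or returns nothing if $|\mathcal C|<m$. ∎

**Lemma A.1.** Let $Q\ne0$ be a quadratic form on $\mathbb R^3$, let $z\in\mathbb R^3$, and let $g$ be a standard Gaussian vector. For $\sigma,\theta>0$,

$$\Pr\big[\,|Q(z+\sigma g)|\le\theta\,\big]\le3\sqrt{\frac{\theta}{\sigma^2\|Q\|}}.$$

*Proof.* The form $Q$ has an eigenvalue $\lambda$ with $|\lambda|\ge\|Q\|/\sqrt3$. Condition on the part of $g$ orthogonal to its eigenvector. What remains is a univariate quadratic with leading coefficient $\lambda\sigma^2$.

Its absolute value is at most $\theta$ only within distance $\sqrt{\theta/(|\lambda|\sigma^2)}$ of one of its two complex roots. This real set has length at most four times that distance, and the Gaussian density is at most $0.4$. ∎
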